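# An Optimal Transport-Based Converse for Nearest Neighbor Decoding and the Exact First-Order Pre-log Loss under Linear Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mismatch capacity is the largest rate that a channel supports under a fixed decoding rule. We study it at high signal-to-noise ratio for the power-constrained Gaussian channel $Y=HX+Z$, where the symmetric part of $H$ is positive definite and the nearest neighbor decoder ignores $H$. For a phase error $\theta\in(0,\pi/2)$, we prove that the pre-log per complex symbol is at most $\pi/(\pi+2\theta)$. We also show that there are codes meeting this bound to first order, so that the pre-log equals
$$1-\frac{2\theta}{\pi}+O\Big(\theta^2\log\frac1\theta\Big),\qquad\theta\to0 .$$
More generally, as $H\to I$, the number of real degrees of freedom lost is $(1+o(1))\|H-H^\top\|_*/\pi$, where $\|\cdot\|_*$ is the nuclear norm. The converse places transport plans on the edges of an electrical network and eliminates the interior vertices. The codes consist of points at which random complex polynomials of many degrees are simultaneously large. At a fixed nonzero angle, a gap between the two bounds remains.

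## I. Introduction

Shannon's coding theorem [1] assumes that the receiver may use any decoding rule. A practical receiver often minimizes a Euclidean distance computed from an inaccurate channel model. The best rate attainable by designing the codebook for such a receiver is the mismatch capacity [2], [3]. No single-letter formula for it is known; see [4] and the recent account in [5].

The usual lower bound is the LM rate. Wu, Ye, Li, Chen, Zhang, Wu and Wu [6] wrote it as a constrained optimal transport (OT) problem. They evaluated it for Gaussian channels whose input is rotated and scaled without the knowledge of the decoder. Their computations raise the question of what these channels can actually carry.

With a finite constellation or a circularly symmetric Gaussian input, the LM rate under a fixed phase error stays bounded as the signal-to-noise ratio (SNR) grows. A similar saturation is familiar for fading channels [7]. Signaling on the real axis alone gives pre-log $1/2$. Product-channel and multi-user constructions can improve on the LM rate [3], [8]–[10], and a multi-letter formula is known for stochastic decoders [11]. The single-letter converses [12], [13] compare the channel with an auxiliary one. The natural Gaussian instance of this comparison, given in Section VI, leaves the pre-log at $1$. To our knowledge, the published results do not narrow the interval $[1/2,1]$.

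In this work, we determine the pre-log loss to first order, including its constant, for all linear distortions whose symmetric part is positive definite and whose rotation angles are small. We also obtain a closed-form converse at every angle below $\pi/2$.

The converse starts from the viewpoint of [6]: a reliable codebook makes $x\mapsto Hx$ an optimal transport plan. We smooth the codebook by Gaussian noise at all scales and join the smoothed laws by explicit plans on a two-dimensional grid. Eliminating the interior of the grid leaves plans from the codebook to itself, to which optimality applies. The use of the heat flow as a transport is due to Otto and Villani [14]. The elimination step is a complex-weighted form of the Lang–Schroeder–Sturm inequality [15], [16]; see [17] for that inequality in Wasserstein space. The argument is also related in spirit to the vertical-versus-horizontal inequalities on the Heisenberg group [18].

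The codes use complex versions of spherical spin glass Hamiltonians [19]. Codewords are selected in the manner of thick points of a log-correlated field [20]. The underlying geometric problem concerns large sets on which a gradient agrees with a non-conservative vector field. Such sets are constructed in [21], [22]. Here the dependence of their dimension on the size of the rotation must be found sharply.

Section II collects the background, and Section III gives the OT formulation and the main theorem. Sections IV and V prove the converse and the achievability, respectively. Section VI evaluates the bounds, and Section VII concludes. The lemmas are proved in the Appendix.

## II. Preliminary

### A. Notations

Logarithms are natural. We write $\langle x,x'\rangle$ for the real inner product and $|x|$ for the Euclidean norm. The complex inner product on $\mathbb C^n$ or $\ell^2$ is $(u,v)=\sum_i\bar u_iv_i$. The operator and nuclear norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_*$. A bold matrix acts letter by letter on a block of length $n$; for example, $\mathbf H=I_n\otimes H$.

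### B. Mismatch Capacity

The channel is
$$Y_i=HX_i+Z_i\in\mathbb R^m,\qquad i=1,\dots,n,$$
with independent $Z_i\sim\mathcal N(0,I_m)$. A codeword may be any $x\in\mathbb R^{mn}$ with $|x|^2\le nP$. The decoder selects the codeword nearest to the output, and ties count as errors. The mismatch capacity $C(H,P)$ is the supremum of the rates attainable with vanishing average error probability. The pre-logs, counted in real dimensions, are
$$D^-(H)=\liminf_{P\to\infty}\frac{C(H,P)}{\frac12\log P},\qquad D^+(H)=\limsup_{P\to\infty}\frac{C(H,P)}{\frac12\log P}.$$
A decoder with metric $|y-\hat Hx|^2$ and invertible $\hat H$ is covered by replacing $H$ with $H\hat H^{-1}$. This substitution changes the power by at most a constant factor.

### C. Optimal Transport and the Heat Flow

A coupling of two laws is a joint law having them as marginals. Couplings that share one marginal can be glued, by drawing the other variables independently given the shared one.

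Let $X$ have a finitely supported law on $\mathbb R^N$, and let $Z$ be an independent standard Gaussian vector. Denote the density of $X+\sqrt sZ$ by $p_s$, its differential entropy by $h(s)$, and its Fisher information by $J(s)=\int|\nabla\log p_s|^2p_s$. We use three standard facts.

1. De Bruijn's identity states that $h'(s)=J(s)/2$.
2. The Hessian of $\log p_s$ is $-I/s+\mathrm{Cov}(X\mid X+\sqrt sZ)/s^2$. Thus $\nabla\log p_s$ is Lipschitz, uniformly for $s\ge s_0>0$. The heat equation is the continuity equation for the velocity $-\frac12\nabla\log p_s$, so the flow of this field carries $p_{s_0}$ to $p_s$.
3. If $\Omega$ is antisymmetric, then $\mathrm{div}(\Omega\nabla p_s)=0$, so the flow of $\Omega\nabla\log p_s$ preserves $p_s$. For any matrix $G$, integration by parts gives
$$\int\langle x,G\nabla\log p_s(x)\rangle\,p_s(x)\,dx=-\operatorname{tr}G. \tag{1}$$

## III. The Pre-log in OT Formulation

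**Assumption 1.** The matrix $A=(H+H^\top)/2$ is positive definite.

Under this assumption,
$$H=A^{1/2}(I+B)A^{1/2}$$
with $B$ antisymmetric. Write the singular values of $B$ as $\tan\theta_1\ge\dots\ge\tan\theta_m$, where $\theta_j\in[0,\pi/2)$. The nonzero angles occur in equal pairs. For a planar rotation through $\theta\in(0,\pi/2)$, we have $\theta_1=\theta_2=\theta$.

Given an antisymmetric matrix $B$, call a finitely supported law $\mu$ *$B$-admissible* if every coupling $(U,U')$ of $\mu$ with itself satisfies
$$\big|\mathbb E\langle U,BU'\rangle\big|\le\tfrac12\,\mathbb E|U-U'|^2. \tag{2}$$
Equivalently, $u\mapsto(I+B)u$ is an optimal plan for the quadratic cost between $\mu$ and its image.

**Lemma 1.** *Under Assumption 1, suppose every codeword has conditional error probability below $1/2$. If $X$ is uniform on the code, then the law of $\mathbf A^{1/2}X$ is $\mathbf B$-admissible.*

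The proof is given in Appendix A. To state the main result, define
$$F(x)=x\arctan\frac x3-\frac32\log\Big(1+\frac{x^2}9\Big)+\log\frac{32}{27},\qquad \varepsilon(\theta)=\min\Big\{\frac12,\ \frac1{F(\cot\theta)}\Big\}, \tag{3}$$
with $\varepsilon(0)=0$. Since $F'(x)=\arctan(x/3)$, the function $F$ is positive and increasing on $[0,\infty)$.

**Theorem 1.** *Let Assumption 1 hold and let $H\ne H^\top$. Then*
$$m-\sum_{j=1}^m\varepsilon(\theta_j)\ \le\ D^-(H)\ \le\ D^+(H)\ \le\ m-\frac{2\theta_1}{\pi+2\theta_1}\sum_{j=1}^m\frac{\tan\theta_j}{\tan\theta_1}. \tag{4}$$
*Consequently, as $\theta_1\to0$,*
$$m-D^\pm(H)=\Big(1+O\big(\theta_1\log\tfrac1{\theta_1}\big)\Big)\,\frac2\pi\sum_{j=1}^m\theta_j, \tag{5}$$
*where the implied constant is absolute.*

The upper and lower bounds in (4) are proved in Sections IV and V. They imply (5), because
$$F(\cot\theta)=\frac{\pi}{2\theta}-O\big(\log\tfrac1\theta\big),\qquad \frac{\theta_1\tan\theta_j}{\tan\theta_1}\ge\theta_j\big(1-O(\theta_1^2)\big).$$

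**Remark 1.** As $H\to I$, we have $\sum_j\theta_j=(1+o(1))\|H-H^\top\|_*/2$. Hence
$$D^\pm(H)=m-\frac{1+o(1)}{\pi}\,\|H-H^\top\|_* .$$
For a planar rotation, the pre-log per complex symbol is $D^\pm/2$, and it lies between $1-\varepsilon(\theta)$ and $\pi/(\pi+2\theta)$. These bounds have the same slope at $\theta=0$, and both tend to $1/2$ as $\theta\to\pi/2$.

## IV. The Network-Reduction Converse

### A. An Entropy Inequality

The converse rests on the fact that an admissible law must gain entropy at a definite rate under the heat flow.

**Theorem 2.** *Let $B$ be an antisymmetric $N\times N$ matrix with $\|B\|=\tan\theta$, where $0<\theta<\pi/2$. Put $\beta=2\theta/\pi$ and $\kappa=\|B\|_*/\|B\|$. For every $B$-admissible law and every $s_0\in(0,1)$,*
$$h(1)-h(s_0)\ \ge\ \frac{\kappa}{2}\,\frac{\beta}{1+\beta}\,\log\frac1{s_0}-3N. \tag{6}$$

Two lemmas are needed. Lemma 2 removes one vertex from a network of couplings. Lemma 3 applies it to a fine grid built from the heat flow.

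A *coupled network* is a finite connected simple graph with the following data. Each vertex $v$ carries a law on $\mathbb R^N$ with finite second moment and a vector $g_v\in\ell^2$. Each edge $uv$ carries a conductance $c_{uv}>0$ and a coupling $(X_u,X_v)$ of the laws at its ends. With $\bar B=B/\|B\|$, define
$$q_{uv}=\tfrac12\operatorname{Re}(g_u,g_v)\,\mathbb E|X_u-X_v|^2+\operatorname{Im}(g_u,g_v)\,\mathbb E\langle X_u,\bar BX_v\rangle,\qquad Q=\sum_{uv}c_{uv}\,q_{uv}. \tag{7}$$
The quantity $q_{uv}$ does not depend on the orientation of the edge. We say that $g$ is *harmonic* at $v$ if $\sum_uc_{uv}(g_v-g_u)=0$.

**Lemma 2.** *Suppose a coupled network has at least two vertices and $g$ is harmonic at a vertex $o$. Then there is a coupled network on the other vertices, with the same laws and vectors, whose value of $Q$ is no larger. Harmonicity at every other vertex is preserved.*

The proof is given in Appendix B.

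If $u$ and $v$ both carry the same admissible law and $|\arg(g_u,g_v)|\le\theta$, then (2) gives $q_{uv}\ge0$ for every coupling. We obtain such vectors from the function $(1-z)^{-\beta}$. It has positive Taylor coefficients, and its argument on the unit disk lies in $(-\theta,\theta)$. This is where the ratio $2\theta/\pi$ enters.

**Lemma 3.** *In the setting of Theorem 2, let $y_0\in(0,1)$ and define*
$$\varphi(y)=\big(1-e^{-y_0-2y}\big)^{-\beta}\quad(y\ge0),\qquad \sigma(y)=s_0+\int_{y_0}^y\frac{dt}{\varphi(t)}\quad(y_0\le y\le1).$$
*Then*
$$0\ \le\ \frac{Ns_0\,\varphi(0)}{2y_0}+\frac14\int_{y_0}^1\frac{J(\sigma(y))+\kappa\,\varphi'(y)}{\varphi(y)}\,dy. \tag{8}$$

The proof is given in Appendix C.

*Proof of Theorem 2:* Choose $y_0=s_0^{1/(1+\beta)}$. Then $\varphi(0)\le(y_0/2)^{-\beta}\le2y_0^{-\beta}$, so the first term of (8) is at most $N$.

Since $\varphi\ge1$ and $s_0\le y_0$, we have $\sigma(1)\le1$. De Bruijn's identity gives
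$$\frac14\int_{y_0}^1\frac{J(\sigma(y))}{\varphi(y)}\,dy=\frac{h(\sigma(1))-h(s_0)}2\le\frac{h(1)-h(s_0)}2 .$$
Moreover,
$$\int_{y_0}^1\frac{\varphi'}{\varphi}\,dy=-\beta\log\frac{1-e^{-y_0-2}}{1-e^{-3y_0}}\le-\beta\log\frac1{4y_0}.$$
Therefore
$$h(1)-h(s_0)\ge\frac{\kappa\beta}2\log\frac1{4y_0}-2N .$$
This implies (6), because $\kappa\beta\le N$. ∎

### B. The Upper Bound in Theorem 1

Take codes of rate $R$ whose average error probabilities $p_n$ tend to zero. Retain the codewords with conditional error probability at most $2p_n$. At least half of the codewords remain, and Lemma 1 applies to them for large $n$.

Let $X$ be uniform on this subcode. Put $N=mn$ and
$$U=\Big(\frac{m}{\|A\|P}\Big)^{1/2}\mathbf A^{1/2}X,\qquad s_0=\frac{m}{P\,\|A\|\,\|HA^{-1/2}\|^2}.$$
Condition (2) is invariant under scaling, so the law of $U$ is $\mathbf B$-admissible. Also $\mathbb E|U|^2\le N$, which gives $h(1)\le\frac N2\log(4\pi e)$ for this law.

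The channel output has the form $GU+Z$ with $\|G\|^2=1/s_0$. It is therefore a degraded version of $U+\sqrt{s_0}Z$. When $P$ is large enough that $s_0<1$, Theorem 2 yields
$$I(X;Y)\le h(s_0)-\frac N2\log(2\pi es_0)\le\frac12\Big(N-\frac{\kappa\beta}{1+\beta}\Big)\log\frac1{s_0}+4N .$$
Here $\kappa=n\sum_j\tan\theta_j/\tan\theta_1$ and $\beta/(1+\beta)=2\theta_1/(\pi+2\theta_1)$. By Fano's inequality,
$$C(H,P)\le\frac12\Big(m-\frac{2\theta_1}{\pi+2\theta_1}\sum_j\frac{\tan\theta_j}{\tan\theta_1}\Big)\log\frac1{s_0}+4m .$$
Since $1/s_0$ is proportional to $P$, the upper bound in (4) follows. ∎

## V. Codes from Random Polynomials

### A. Spherical Codes with Inner Products in a Sector

For unit vectors $u,v\in\mathbb C^n$, put $\zeta=1-(u,v)$. Then $\operatorname{Re}\zeta=|u-v|^2/2$. Without noise, the pair is decoded correctly under a rotation through $\theta$ exactly when $|\operatorname{Im}\zeta|<\cot\theta\operatorname{Re}\zeta$. We therefore seek large packings with this property.

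**Theorem 3.** *Let $0<\theta<\pi/2$ and $\varepsilon>1/F(\cot\theta)$. There is a constant $c=c(\theta,\varepsilon)$ with the following property. For every $\delta\in(0,1)$ and all sufficiently large $n$, there is a set $\mathcal S$ of unit vectors in $\mathbb C^n$ such that*
$$\log|\mathcal S|\ge n\Big[(1-\varepsilon)\log\frac1\delta-c\Big]$$
*and every two distinct points of $\mathcal S$ satisfy*
$$\operatorname{Re}\zeta\ge\delta,\qquad|\operatorname{Im}\zeta|<\cot\theta\,\operatorname{Re}\zeta. \tag{9}$$

For $k=1,\dots,K$, let
$$f_k(v)=\sum_{i_1,\dots,i_k}G^{(k)}_{i_1\dots i_k}v_{i_1}\cdots v_{i_k},$$
where all coefficients are independent $\mathcal{CN}(0,1)$ variables. Thus $\mathbb E\,\overline{f_k(u)}f_k(v)=(u,v)^k$. Call a unit vector $u$ *thick* if
$$\big|f_k(u)-\sqrt{\varepsilon n/k}\,\big|\le1\qquad\text{for all }k\le K .$$

The idea is as follows. Given that $u$ is thick, the mean of $f_k(v)$ at a nearby point $v$ is turned through an angle of about $k|\operatorname{Im}\zeta|$. For $v$ to be thick as well, the random parts of all the $f_k(v)$ must undo these turns. They cannot do so if $|u-v|^2$ is too small compared with $|\operatorname{Im}\zeta|$.

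To quantify this, define
$$S_K(z)=\sum_{k=1}^K\frac{|1-z^k|^2|z|^{2k}}{k^2},$$
and let $\mathcal Z$ be the compact set of all $z=1-\zeta$ such that
$$|z|\le1,\qquad \operatorname{Re}\zeta\ge\delta,\qquad|\zeta|\le\rho,\qquad|\operatorname{Im}\zeta|\ge\cot\theta\operatorname{Re}\zeta .$$
Lemma 4 bounds $S_K$ from below on $\mathcal Z$. Lemma 5 shows that this bound excludes thick neighbors.

**Lemma 4.** *If $\varepsilon>1/F(\cot\theta)$, there are $\rho\in(0,1)$ and $\Lambda\ge1$, depending only on $\theta$ and $\varepsilon$, such that for $K=\lceil\Lambda/\delta\rceil$,*
$$\varepsilon S_K(z)>1-|z|^2\qquad\text{for all }z\in\mathcal Z. \tag{10}$$

**Lemma 5.** *Fix $K$, $\varepsilon$ and $\mathcal Z$ satisfying (10). For all sufficiently large $n$, every unit vector $u$ has an associated event $\mathcal E_u$ with these properties:*

1. *It has probability at least $1/2$ and is independent of $(f_k(u))_{k\le K}$.*
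2. *If it occurs and $u$ is thick, then no thick $v$ has $(u,v)\in\mathcal Z$.*

The proofs are given in Appendices D and E.

*Proof of Theorem 3:* Choose $\rho$ and $K$ by Lemma 4. Take a maximal $\sqrt{2\delta}$-separated subset of the ball of radius $\rho/3$ in $\mathbb C^{n-1}$. By comparing volumes, it has at least $(\rho^2/(18\delta))^{n-1}$ points. Lift it to the unit sphere by $w\mapsto(\sqrt{1-|w|^2},w)$. The resulting set $\mathcal T$ is still $\sqrt{2\delta}$-separated and has diameter at most $\rho$. Its distinct pairs therefore satisfy $\operatorname{Re}\zeta\ge\delta$ and $|\zeta|\le\rho$.

Let $\mathcal S$ consist of the thick points $u\in\mathcal T$ for which $\mathcal E_u$ occurs. By Lemma 5, $\mathcal S$ satisfies (9). Each point is thick with probability at least
$$\prod_{k=1}^K\exp\Big[-\big(\sqrt{\varepsilon n/k}+1\big)^2\Big]\ge\exp\big[-\varepsilon n(1+\log K)-o(n)\big].$$
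Hence
$$\mathbb E|\mathcal S|\ge\frac12\Big(\frac{\rho^2}{18\delta}\Big)^{n-1}\exp\big[-\varepsilon n(1+\log K)-o(n)\big].$$
Since $K\le2\Lambda/\delta$, some realization of the polynomials gives a set of the required size. ∎

### B. The Lower Bound in Theorem 1

In a suitable orthonormal basis, $B$ is block diagonal. Its blocks are scalar zeros and matrices $\tan\theta_j\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. We choose a code of unit vectors for each block.

For a scalar block, use a $\sqrt{2\delta}$-separated subset of the unit sphere of $\mathbb R^n$. The lifting argument above gives one with at least $(2\delta)^{-(n-1)/2}$ points. Put $\varepsilon_j=0$.

For a $2\times2$ block, regard its $n$ letters as a vector in $\mathbb C^n$. We may use the same real code, for which $\operatorname{Im}\zeta=0$ and $\varepsilon_j=1/2$. Alternatively, we may use Theorem 3 with an angle slightly larger than $\theta_j$. By taking the better option, we make $\varepsilon_j$ arbitrarily close to $\varepsilon(\theta_j)$ for both indices of the block.

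The product of these codes is a set $\mathcal U\subset\mathbb R^{mn}$ with
$$\frac1n\log|\mathcal U|\ge\frac12\Big(m-\sum_j\varepsilon_j\Big)\log\frac1\delta-c',$$
where $c'$ does not depend on $\delta$. Its points have a common squared norm, which is at most $m$. Because the angles were enlarged, there is an $\eta>0$, independent of $\delta$ and $n$, such that distinct points satisfy
$$|u-u'|^2\ge2\delta,\qquad\langle u-u',(I+\mathbf B)u\rangle\ge\frac\eta2|u-u'|^2. \tag{11}$$

Let $\lambda_{\min}$ be the smallest eigenvalue of $A$, and put $\alpha^2=nP\lambda_{\min}/m$. The codewords $x=\alpha\mathbf A^{-1/2}u$ satisfy the power constraint. Keep a subcode on which $|x|^2$ varies by at most $1$. This reduces the size by a factor of at most $nP+1$.

Suppose $x$ is sent. By (11), for large $n$, another codeword $x'$ causes an error only if
$$\langle x'-x,Z\rangle\ge\langle x-x',\mathbf Hx\rangle-\frac12\ge\frac{\alpha^2\eta}4|u-u'|^2 .$$
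The left side is a centered Gaussian variable with variance at most $\alpha^2|u-u'|^2/\lambda_{\min}$. The probability of this event is therefore at most $e^{-c_1nP\delta}$, where $c_1=\eta^2\lambda_{\min}^2/(16m)$.

For large $P$, take $\delta=m\log P/(c_1P)$. Each pairwise error probability is then at most $P^{-mn}$. Discard codewords, if necessary, until at most $P^{mn/2}$ remain. The union bound tends to zero with $n$. Since $\log(1/\delta)\sim\log P$, we obtain $D^-(H)\ge m-\sum_j\varepsilon_j$. Letting $\varepsilon_j\to\varepsilon(\theta_j)$ completes the proof of Theorem 1. ∎

## VI. Numerical Evaluation

### A. Evaluation of the Bounds

Table I lists the two sides of (4) for a planar rotation, divided by two and rounded outward. The entries are values of the closed forms.

**Table I. Pre-log per complex symbol under a phase error $\theta$.**

| $\theta$ | Achievable: $1-\varepsilon(\theta)$ | Converse: $\pi/(\pi+2\theta)$ |
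|---|---|---|
| $0.1^\circ$ | 0.99886 | 0.99890 |
| $1^\circ$ | 0.9872 | 0.9891 |
| $2^\circ$ | 0.9717 | 0.9783 |
| $5^\circ$ | 0.9097 | 0.9474 |
| $10^\circ$ | 0.7523 | 0.9000 |

The experiments in [6] use $H=\mathrm{diag}(1,\eta)R_\theta$, where $R_\theta$ is a rotation. The antisymmetric part has off-diagonal entries $\pm b$, with $b=\frac12(1+\eta)\sin\theta$. Since $\det H=\det A+b^2$, we find
$$\sin\theta_1=\frac{1+\eta}{2\sqrt\eta}\,\sin\theta .$$
For the four settings in [6], $\theta_1$ exceeds $\theta$ by less than $0.1^\circ$. Every coding scheme thus loses at least one tenth of the pre-log when $\theta=\pi/18$, and at least one seventh when $\theta=\pi/12$.

### B. Results and Discussions

For comparison, we record what an auxiliary-channel argument in the style of [12], [13] gives here.

**Proposition 1.** *Under Assumption 1, $C(H,P)$ is at most the Shannon capacity of $Y=AX+Z$. If $m\ge2$ and $\lambda_1\ge\lambda_2$ are the two largest eigenvalues of $A$, then*
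$$C(H,P)=\tfrac12\log(1+\lambda_1^2P)\qquad\text{for }0\le P\le\lambda_2^{-2}-\lambda_1^{-2}.$$

The proof is given in Appendix F. For the channels of [6] with $\eta\ne1$, this determines the mismatch capacity on an interval of low SNR. At high SNR, however, the bound has the full pre-log $m$. Its proof uses an exchangeable pair of codewords, for which the left side of (2) vanishes. The network in Section IV supplies couplings with a preferred direction of circulation, and these detect the loss.

## VII. Conclusion

We studied nearest neighbor decoding on a Gaussian channel with an uncompensated linear distortion whose symmetric part is positive definite. First, a reduction of networks of transport plans gave a closed-form converse for the pre-log. Second, codes selected by random complex polynomials attained this converse to first order. Together, these results show that each small rotation angle $\theta$ removes a fraction $(2/\pi+o(1))\theta$ of the degrees of freedom in its plane.

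We have not determined the pre-log at a fixed angle in $(0,\pi/2)$. The codes are obtained by an existence argument, and no efficient encoder or decoder is provided.

## Appendix

### A. Proof of Lemma 1

Let $x\ne x'$ be codewords. The outputs at least as close to $x'$ as to $x$ form a closed half-space. This half-space has probability below $1/2$ when $x$ is sent, so it does not contain the mean $\mathbf Hx$. Hence
$$\langle x-x',\mathbf Hx\rangle\ge\tfrac12\big(|x|^2-|x'|^2\big),$$
and this also holds when $x=x'$.

Average over any coupling $(X,X')$ of the uniform law with itself. The right side has mean zero. With $U=\mathbf A^{1/2}X$ and $U'=\mathbf A^{1/2}X'$, we obtain
$$0\le\mathbb E\langle U-U',(I+\mathbf B)U\rangle=\tfrac12\mathbb E|U-U'|^2+\mathbb E\langle U,\mathbf BU'\rangle .$$
Exchanging $U$ and $U'$ changes the sign of the last term, which gives (2). ∎

### B. Proof of Lemma 2

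Label the neighbors of $o$ by $i=1,\dots,d$. Write $c_i=c_{oi}$ and $c=\sum_ic_i$, so that $g_o=\sum_ic_ig_i/c$. Glue the incident couplings along $X_o$.

Delete $o$, and join each pair $i<j$ by an edge with conductance $c_ic_j/c$ and coupling $(X_i,X_j)$. Merge parallel edges by adding their conductances and mixing their couplings in proportion to them. Merging preserves $Q$, because $q_{uv}$ is linear in the coupling. The new graph is connected. The identity
$$\sum_j\frac{c_ic_j}c(g_i-g_j)=c_i(g_i-g_o) \tag{12}$$
shows that harmonicity at the other vertices is preserved.

Since $\bar B$ is real and antisymmetric with norm one, the Hermitian form $[a,b]=a^*(I+\mathrm i\bar B)b$ on $\mathbb C^N$ is positive semidefinite. For real vectors,
$$[x,x']=\langle x,x'\rangle+\mathrm i\langle x,\bar Bx'\rangle .$$
Give $\ell^2\otimes\mathbb C^N$ the resulting product seminorm. Put $W_v=g_v\otimes X_v$ and $P_v=\mathbb E|X_v|^2$. Expanding the square gives
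$$\mathbb E\|W_u-W_v\|^2=2q_{uv}+P_u\operatorname{Re}(g_u,g_u-g_v)+P_v\operatorname{Re}(g_v,g_v-g_u). \tag{13}$$
A weighted sum of squared distances is minimized at the weighted mean. Therefore
$$\sum_{i<j}\frac{c_ic_j}c\|W_i-W_j\|^2\le\sum_ic_i\|W_i-W_o\|^2 .$$

Take expectations and substitute (13). The coefficient of $P_o$ vanishes by harmonicity. The coefficient of each $P_i$ is the same on both sides, by (12). What remains is
$$\sum_{i<j}\frac{c_ic_j}c\,q_{ij}\le\sum_ic_i\,q_{oi},$$
so $Q$ does not increase. ∎

### C. Proof of Lemma 3

Let $\mu$ be the admissible law. It is fixed throughout, and the error terms below may depend on it.

*The graph.* For integers $M\ge3$ and $L$, put $\tau=2\pi/M$ and assume $L\tau>1$. Take the cylindrical grid $(\mathbb Z/M\mathbb Z)\times\{0,\dots,L\}$ with unit conductances. Row $l$ has height $y=l\tau$.

*Vertical couplings.* Let $X\sim\mu$, and let $Z$ be an independent standard Gaussian vector. Define a continuous process by
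$$X(y)=X+\frac{y}{y_0}\sqrt{s_0}\,Z\quad(0\le y\le y_0),\qquad \dot X(y)=-\frac{\nabla\log p_{\sigma(y)}(X(y))}{2\varphi(y)}\quad(y_0<y<1),$$
and by $X(y)=X(1)$ for $y\ge1$. Since $\sigma'=1/\varphi$, the density of $X(y)$ is $p_{\sigma(y)}$ on $[y_0,1]$.

Give every vertex at height $y$ the law of $X(y)$. Give each vertical edge the coupling $(X(y),X(y+\tau))$. By the Cauchy–Schwarz inequality,
$$\mathbb E|X(y+\tau)-X(y)|^2\le\tau\int_y^{y+\tau}\mathbb E|\dot X(t)|^2\,dt. \tag{14}$$
The integrand equals $Ns_0/y_0^2$ on $(0,y_0)$, equals $J(\sigma)/(4\varphi^2)$ on $(y_0,1)$, and vanishes beyond $1$.

*Horizontal couplings.* Let $\Omega$ be the partial isometry in the polar decomposition of $\bar B$. It is antisymmetric, $\|\Omega\|=1$, and $\operatorname{tr}(\bar B\Omega)=-\kappa$.

At heights outside $[y_0,1]$, use the identity coupling, for which $q_{uv}=0$. At a height $y\in[y_0,1]$, let $u=(j,l)$ and $v=(j+1,l)$. Obtain $X_v$ from $X_u$ by following the field
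$$V_y=\frac{\Omega\nabla\log p_{\sigma(y)}}{2\varphi(y)}$$
for time $\tau$. This flow preserves $p_{\sigma(y)}$, and $V_y$ is Lipschitz uniformly in $y$. The Cauchy–Schwarz inequality and (1) give
$$\mathbb E|X_u-X_v|^2\le\frac{\tau^2J(\sigma(y))}{4\varphi(y)^2},\qquad\mathbb E\langle X_u,\bar BX_v\rangle=\frac{\tau\kappa}{2\varphi(y)}+O(\tau^2), \tag{15}$$
uniformly in $y$.

*The harmonic vectors.* Expand $(1-e^{-y_0}z)^{-\beta}=\sum_{k\ge0}a_kz^k$. Then $a_k>0$, $\sum_kka_k<\infty$, and $\varphi(y)=\sum_ka_ke^{-2ky}$. Define $\omega_k\ge0$ by $\cosh\omega_k=2-\cos k\tau$, and set
$$g_{(j,l)}=\left(\sqrt{a_k}\;e^{-\mathrm ikj\tau}\,\frac{\cosh\big(\omega_k(L+\frac12-l)\big)}{\cosh\big(\omega_k(L+\frac12)\big)}\right)_{k\ge0}.$$
The definition of $\omega_k$ makes $g$ harmonic in rows $1,\dots,L-1$. It is also harmonic in row $L$, because the formula takes equal values at $l=L$ and $l=L+1$.

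*Nonnegativity of $Q$.* Use Lemma 2 to eliminate every vertex outside row $0$. Each remaining edge carries a coupling of $\mu$ with itself. In row $0$,
$$\big(g_{(j,0)},g_{(j',0)}\big)=\big(1-e^{-y_0}e^{\mathrm i(j-j')\tau}\big)^{-\beta},$$
which has argument in $(-\theta,\theta)$. By this fact and (2),
$$|\operatorname{Im}(g_u,g_v)|\le\tan\theta\,\operatorname{Re}(g_u,g_v),\qquad|\mathbb E\langle X_u,\bar BX_v\rangle|\le\tfrac12\cot\theta\;\mathbb E|X_u-X_v|^2 .$$
Thus every remaining $q_{uv}$ is nonnegative. The original network therefore has $Q\ge0$.

*The limit.* Only edges that start at a height $y\le1$ contribute to $Q$. First let $L\to\infty$. The ratio of hyperbolic cosines lies in $[0,1]$ and tends to $e^{-\omega_kl}$, so $Q\ge0$ persists with this profile.

Next let $M\to\infty$. For each $k$, we have $\omega_k/\tau\to k$. Dominated convergence gives, uniformly for $y\le1$,
$$(g_u,g_v)=\varphi(y)+o(1)\in\mathbb R$$
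on vertical edges. On horizontal edges, it gives
$$\operatorname{Re}(g_u,g_v)=\varphi(y)+o(1),\qquad\operatorname{Im}(g_u,g_v)=-\sum_ka_ke^{-2\omega_kl}\sin k\tau=\frac\tau2\varphi'(y)+o(\tau).$$

Each row has $2\pi/\tau$ edges of each kind. By (14), the limit superior of the vertical contribution to $Q/(2\pi)$ is at most
$$\frac{Ns_0}{2y_0^2}\int_0^{y_0}\varphi\,dy+\int_{y_0}^1\frac{J(\sigma)}{8\varphi}\,dy .$$
By (15), that of the horizontal contribution is at most
$$\int_{y_0}^1\Big(\frac{J(\sigma)}{8\varphi}+\frac{\kappa\varphi'}{4\varphi}\Big)dy .$$
The sum of these two expressions is nonnegative. Since $\varphi\le\varphi(0)$, this proves (8). ∎

### D. Proof of Lemma 4

Let $\Gamma$ be the compact set of $\omega=a+\mathrm ib$ with $|\omega|=1$, $a\ge0$ and $|b|\ge a\cot\theta$. Define
$$\Psi_\Lambda(\omega)=\int_0^\Lambda\frac{|1-e^{-\lambda\omega}|^2\,e^{-2\lambda\operatorname{Re}\omega}}{\lambda^2}\,d\lambda .$$
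On $\Gamma$, we have $0\le\Psi_\infty-\Psi_\Lambda\le4/\Lambda$. In particular, $\Psi_\infty$ is continuous there.

If $a=0$, then $\Psi_\infty(\omega)=\int_0^\infty(2-2\cos\lambda)\lambda^{-2}d\lambda=\pi$. If $a>0$, put $x=|b|/a$. A change of variable gives
$$\frac{\Psi_\infty(\omega)}{2a}=\int_0^\infty\frac{e^{-\lambda}-2e^{-3\lambda/2}\cos(\lambda x/2)+e^{-2\lambda}}{\lambda^2}\,d\lambda=F(x).$$
The last equality holds because the integral equals $\log(32/27)$ at $x=0$ and has derivative $\arctan(x/3)$.

Since $x\ge\cot\theta$, the continuous function $\varepsilon\Psi_\infty(\omega)-2a$ is positive on all of $\Gamma$. We can therefore fix $\Lambda\ge1$ such that $\varepsilon\Psi_\Lambda(\omega)-2a$ has a positive minimum on $\Gamma$.

Now let $z\in\mathcal Z$. Write $z=1-t\omega$, where $\omega\in\Gamma$ and $\delta\le t\le\rho$. Then $K\ge\Lambda/t$ and $1-|z|^2\le2at$. Also $z^k=e^{-kt\omega'}$ with $\omega'=\omega+O(t)$. Thus
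$$\frac1t\sum_{k\le\Lambda/t}\frac{|1-z^k|^2|z|^{2k}}{k^2}$$
is a Riemann sum of mesh $t$ for $\Psi_\Lambda(\omega')$. The integrand extends continuously to $(\lambda,\omega')\in[0,\Lambda]\times\mathbb C$. Hence the sum tends to $\Psi_\Lambda(\omega)$ uniformly on $\Gamma$ as $t\to0$. A sufficiently small $\rho$, independent of $\delta$, gives (10). ∎

### E. Proof of Lemma 5

We may assume that $\mathcal Z$ is nonempty. Fix $u$ and define the residuals
$$\tilde f_k(v)=f_k(v)-(u,v)^kf_k(u).$$
They are uncorrelated with $(f_k(u))_k$. All these variables are jointly circular Gaussian, so the residuals are independent of $(f_k(u))_k$.

A unit vector with $(u,v)=z$ has the form $v=zu+rw$, where $r=\sqrt{1-|z|^2}$ and $w$ is a unit vector with $(u,w)=0$. Put
$$\gamma_k=\frac{(1-z^k)|z|^{2k}}{k^{3/2}},\qquad T_z(w)=\operatorname{Re}\sum_{k=1}^K\bar\gamma_k\,\tilde f_k(zu+rw).$$
If $u$ and $v$ are both thick, then $|\tilde f_k(v)-(1-z^k)\sqrt{\varepsilon n/k}|\le2$ for every $k$. Since $2\sum_k|\gamma_k|<11$, it follows that
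$$T_z(w)\ge\sqrt{\varepsilon n}\,S_K(z)-11. \tag{16}$$

Let $\mathcal E_u$ be the event that (16) fails for every $z\in\mathcal Z$ and every $w$. It depends only on the residuals, and it has the second required property. By unitary invariance, its probability does not depend on $u$. It remains to show that this probability tends to one.

*A fixed $z$.* For two directions $w,w'$, put $\xi=|z|^2+r^2(w',w)$. Then
$$|\xi|\le1,\qquad\operatorname{Re}(1-\xi)=\tfrac12r^2|w-w'|^2,\qquad|1-\xi|\le r^2|w-w'| .$$
Taylor's formula on the unit disk gives
$$1-\operatorname{Re}\xi^k\le k\operatorname{Re}(1-\xi)+\binom k2|1-\xi|^2\le\frac{kr^2}2\big(1+(k-1)r^2\big)|w-w'|^2 .$$
Moreover, $(1+(k-1)r^2)|z|^{2k}\le(1+r^2)^k(1-r^2)^k\le1$. Therefore
$$\mathbb E\big(T_z(w)-T_z(w')\big)^2=\sum_k|\gamma_k|^2\big(1-\operatorname{Re}\xi^k\big)\le\frac{r^2S_K(z)}2\,|w-w'|^2 .$$

The right side is the increment variance of the process $r\sqrt{S_K(z)}\operatorname{Re}(G,w)$, where $G\sim\mathcal{CN}(0,I_n)$. The Sudakov–Fernique inequality [23] states that, among centered Gaussian processes, smaller increment variances give a smaller expected supremum. Hence
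$$\mathbb E\sup_wT_z(w)\le r\sqrt{nS_K(z)} .$$
Also, $\operatorname{Var}T_z(w)\le\frac12\sum_k|\gamma_k|^2<3$. The Borell–TIS inequality [23] bounds the probability that a Gaussian supremum exceeds its mean by $t$ by $e^{-t^2/(2v)}$, where $v$ is the largest variance. Thus
$$\Pr\Big[\sup_wT_z(w)>r\sqrt{nS_K(z)}+t\Big]\le e^{-t^2/6}\qquad(t>0). \tag{17}$$

*All $z\in\mathcal Z$.* By (10) and compactness, there is a $\nu>0$ such that
$$\sqrt\varepsilon\,S_K(z)-r\sqrt{S_K(z)}\ge4\nu\qquad\text{on }\mathcal Z .$$

Regard $G^{(k)}$ as a $k$-linear form. Its norm is at most twice its largest modulus on a product of $1/(2k)$-nets of the unit sphere. This product can be chosen with at most $(1+4k)^{2nk}$ elements, and each value is a $\mathcal{CN}(0,1)$ variable. By the union bound, all $K$ norms are at most $C_K\sqrt n$ with probability tending to one, for a constant $C_K$.

On that event, the functions $z\mapsto T_z(w)/\sqrt n$ have a common modulus of continuity that depends only on $K$. Choose a finite net of $\mathcal Z$, independent of $n$, so fine that moving to the nearest net point changes each of $T_z(w)/\sqrt n$ and $r\sqrt{S_K(z)}$ by at most $\nu$.

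Apply (17) at the net points with $t=\nu\sqrt n$. With probability tending to one, every $z$ and $w$ then satisfy
$$T_z(w)\le\big(r\sqrt{S_K(z)}+3\nu\big)\sqrt n\le\sqrt{\varepsilon n}\,S_K(z)-\nu\sqrt n .$$
This implies $\mathcal E_u$ once $\nu\sqrt n>11$. ∎

### F. Proof of Proposition 1

Let $W$ be the uniform message, $X$ its codeword, and $Y^\circ=\mathbf AX+Z$. Draw $W'$ from the posterior law of $W$ given $Y^\circ$, conditionally independently of $W$. Let $X'$ be its codeword. The law of $(W,W',Y^\circ)$ is invariant under exchanging the two messages.

The true output is $Y=Y^\circ+(\mathbf H-\mathbf A)X$, and $\mathbf H-\mathbf A$ is antisymmetric. Hence
$$\tfrac12\big(|Y-X|^2-|Y-X'|^2\big)=\langle X'-X,Y^\circ\rangle+\langle X',(\mathbf H-\mathbf A)X\rangle-\tfrac12\big(|X'|^2-|X|^2\big).$$
The right side changes sign when the messages are exchanged. The nearest neighbor error probability is therefore at least $\frac12\Pr[W'\ne W]$. Thus a reliable code is also reliable for the channel with matrix $A$ under posterior sampling. This proves the first assertion.

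For $P\le\lambda_2^{-2}-\lambda_1^{-2}$, water-filling for $A$ uses a single mode and gives $\frac12\log(1+\lambda_1^2P)$. To attain this rate, send an equal-energy scalar code along a unit top eigenvector $e$ of $A$. The decoder then depends only on the values $\langle e,Y_i\rangle$. These form a scalar Gaussian channel with gain $\langle e,He\rangle=\lambda_1$, for which the decoder is maximum likelihood. ∎
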